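# Linear and knife-edge implicit designs in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which regressions have an implicit causal design? Chen (2024) shows that a regression estimates a causal contrast exactly when the true assignment probabilities solve equations built from the population Gram matrix, which is treated as known. We study these equations for all Gram matrices at once, and ask when they have a solution that reproduces the Gram matrix. For a binary treatment, with arbitrary regressors, contrasts and number of periods, there are only two possibilities. Either almost no true design admits such a solution, or every true design admits one that is a fixed affine function of it. In a cross-section, the second case consists exactly of stratified versions of the regression in Angrist (1998). The dichotomy extends to multivalued treatments under either of two conditions, and can fail without them. We also show that it is NP-hard to decide whether a regression is causal under at least one design, which confirms a conjecture of Chen.

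## 1. Introduction

Regression coefficients are often read as causal effects on the grounds that treatment is as good as random. Chen (2024, Theorem 2.1) turns this reading into a diagnostic. The population Gram matrix determines a weight for every potential outcome. The estimand is a causal contrast if and only if each unit's weights have mean zero under the true assignment probabilities. Solutions of these mean-zero equations are called *implicit designs*. A causal reading can therefore be rejected whenever no implicit design reproduces the Gram matrix. The revised version of the theorem (Chen, 2026, Theorem 1) has the same form.

That theorem applies to one Gram matrix at a time, and the Gram matrix depends on the unknown design. Chen's examples show that the outcome varies sharply across specifications. A regression on treatment and controls always has an implicit design that reproduces its Gram matrix. Interacted regressions appear to have one only by coincidence. This leaves three questions:

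- **(Q1)** Which specifications survive the diagnostic on more than a null set of true designs?
- **(Q2)** What models of treatment assignment can those specifications encode?
- **(Q3)** For the other specifications, can we describe the exceptional designs?

Our main result, Theorem 2.1, shows that the answer to (Q2) is very restrictive. Any binary-treatment regression that survives on more than a null set has a *linear* implicit design. On the units that receive weight, it is a fixed weighted least-squares projection of the true design, centered at one half. This is not apparent from its formula, which is a ratio involving the inverse Gram matrix. We assume nothing about the form of the regressors, overlap, or uniqueness of the implicit design.

Theorem 2.2 answers (Q1) for binary cross-sections by listing all such regressions. For (Q3), we compute the dimension of the set of causal designs in interacted regressions. We also show that one nuisance interaction makes it NP-hard to decide whether that set is empty.

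Besides Chen's work, the closest results concern particular specifications. Angrist (1998), Blandhol, Bonney, Mogstad and Torgovitsky (2022), and Goldsmith-Pinkham, Hull and Kolesár (2024) study additive regressions. Zhao, Ding and Li (2025) study interacted specifications. They show that the full vector of treatment coefficients is a causal contrast if and only if the propensity score times the covariates is linear in the covariates. They also show that this holds for all linear propensity scores only under saturation.

When every treatment coefficient is interpreted, as in those results, the restriction on the design is linear from the outset. The difficulty here is that some treatment-dependent regressors may be nuisance terms, which makes the restriction nonlinear.

Section 2 states the main results. Section 3 treats estimation and computation, Section 4 gives applications, and Section 5 discusses scope. All proofs are in Appendix A.

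## 2. Regular and knife-edge specifications

### 2.1. Specifications and implicit designs

We use the framework of Chen (2024) in coordinate-free notation. There are $n$ units, $J+1$ treatments $w\in\mathcal W$, and fixed potential outcomes $y_i(w)\in\mathbb R^T$. A *signed design* is an array $\pi_i(w)$ with $\sum_w\pi_i(w)=1$ for each $i$. It is *proper*, or simply a *design*, if it is nonnegative. For a binary treatment we write $\pi_i=\pi_i(1)$. Products and quotients of vectors indexed by units are taken unit by unit.

A *specification* consists of regressors $\mathbf z(x_i,w)\in\mathbb R^{T\times K}$ and a fixed matrix $\Lambda\in\mathbb R^{k\times K}$ selecting the contrasts of interest. Let $V$ be the space of functions $f_i(w)=\mathbf z(x_i,w)b$ for $b\in\mathbb R^K$. We assume that $f$ determines $b$, and set $\lambda_l(f)=(\Lambda b)_l$. The *controls* are the subspace $V_0\subset V$ of functions that do not depend on $w$. For any array $\pi$, put

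$$
(E_\pi f)_i=\sum_w\pi_i(w)f_i(w),\qquad 
\langle f,g\rangle_\pi=\sum_i\sum_w\pi_i(w)\,f_i(w)\cdot g_i(w).
$$

The *Gram matrix* $G(\pi)$ is the matrix of this form on $V$. A true design $\pi^*$ is always assumed to have invertible Gram matrix, as every design with positive entries does.

The *potential weights* $\rho^{\pi^*}=(\rho_1^{\pi^*},\dots,\rho_k^{\pi^*})\in V^k$ are defined by

$$
\langle\rho^{\pi^*}_l,f\rangle_{\pi^*}=\lambda_l(f)\quad\text{for all }f\in V. \tag{2.1}
$$

These are Chen's weights divided by $n$, and the estimand is $\tau_l=\langle\rho_l^{\pi^*},y\rangle_{\pi^*}$. The estimand is a *causal contrast* if it is unchanged when a treatment-independent vector is added to each unit's potential outcomes. Equivalently, $E_{\pi^*}\rho^{\pi^*}=0$.

**Definition 2.1.** A signed design $\hat\pi$ is an *implicit design at* $\pi^*$ if $E_{\hat\pi}\rho^{\pi^*}=0$. It is *Gram-consistent* if $G(\hat\pi)=G(\pi^*)$. We say that $\pi^*$ *passes* if it has a Gram-consistent implicit design.

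If $\pi^*$ does not pass, then $\tau$ is not a causal contrast under any design with the same Gram matrix.

**Definition 2.2.** A specification is *regular* if Lebesgue-almost every design passes. It is *knife-edge* if the passing designs lie in the zero set of a polynomial that is not identically zero on designs.

**Example 2.1.** Regress $Y_i$ on a binary $W_i$ and controls that include a constant, and let $\tau$ be the coefficient on $W_i$. Let $P$ be the orthogonal projection onto the controls. The potential weights are proportional to $w-(P\pi^*)_i$, and $G(\pi^*)$ depends only on $P\pi^*$. So $P\pi^*$ is a Gram-consistent implicit design and the specification is regular (compare Chen, 2024, Proposition 4.1). ■

### 2.2. The dichotomy

The linearity in Example 2.1 turns out to be necessary.

**Theorem 2.1.**

*(i) Every specification is either regular or knife-edge.*

*(ii) Suppose that at least one of the following holds:*

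- *(a) The treatment is binary.*
- *(b) All treatment coefficients are of interest, meaning that $\bigcap_l\ker\lambda_l=V_0$.*
- *(c) $T=1$, each $\lambda_l$ vanishes on $V_0$, and there is a design $\pi^0$ with positive entries such that $E_{\pi^0}V\subset V_0$ and the implicit design at $\pi^0$ is unique.*

*Then the specification is regular if and only if there is an affine map $\Phi$, depending only on the specification, such that $\Phi(\pi^*)$ is a Gram-consistent implicit design at every true design $\pi^*$.*

*(iii) For a regular specification with binary treatment, $\Phi$ can be chosen to fix the design $\pi\equiv\frac12$. Moreover, $\tau$ is a causal contrast under $\pi^*$ if and only if*

$$
\pi_i^*=\Phi(\pi^*)_i\quad\text{for every unit with nonzero potential weights.}
$$

Cases (a) and (b) allow any $T$. Case (b) is elementary. It includes two-way fixed effects regressions with one treatment coefficient, with or without covariates or missing periods. In case (c), the inclusion $E_{\pi^0}V\subset V_0$ holds for the uniform design whenever treatment dummies are interacted only with covariates that also enter as controls.

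Requiring properness does not change the classification in cases (a) and (c). There $\Phi$ fixes a design with positive entries, so $\Phi(\pi^*)$ is proper on an open set. Hence a set of designs of positive measure has *proper* Gram-consistent implicit designs if and only if the specification is regular.

The proof of case (a) has two main steps. First, Gram-consistency yields one scalar identity, and expanding it to all orders forces the potential weights to be symmetric under $\pi\mapsto1-\pi$. Second, this symmetry yields a differential equation for the implicit design, from which we deduce that it is linear.

### 2.3. The regular cross-sectional regressions

Call a unit *active* if its potential weights are nonzero under some design, and hence under almost every design. Let $I$ be the set of active units. Outcomes of the other units never enter $\tau$.

**Theorem 2.2.** *Let $T=1$ and $\mathcal W=\{0,1\}$. A specification is regular if and only if there are a partition of $I$ into strata $c$, nonzero numbers $(h_i)_{i\in I}$, and spaces $X_c$ of vectors supported on $c$, such that:*

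*(i) Each $X_c$ consists of controls, and each $\lambda_l$ vanishes on it.*

*(ii) For every $f\in V$ there are $v\in\bigoplus_cX_c$ and scalars $\alpha_c$ with*

$$
f_i(w)=v_i+\alpha_c\,h_i\,(w-\tfrac12)\quad\text{for all strata }c\text{ and }i\in c.
$$

*In that case, let $P$ be the orthogonal projection onto $\bigoplus_cX_c$. One may take*

$$
\Phi(\pi)=\tfrac12+h^{-1}P\big(h(\pi-\tfrac12)\big)\ \text{ on }I,\qquad \Phi(\pi)=\pi\ \text{ off }I. \tag{2.2}
$$

Thus each stratum has its own controls and a single treatment regressor. The treatment coefficients may be tied across strata by any linear restrictions. The coefficients on the controls may not.

## 3. Estimation and computation

Chen (2024, Section 3.3) cautions that estimated implicit designs may fail to exist even when population ones do. Under (a), (b) or (c), this cannot happen for a regular specification. Let $\mathbb 1_W$ be the degenerate design at the realized assignment, so that $G(\mathbb 1_W)$ is the sample Gram matrix.

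**Corollary 3.1.** *Assume (a), (b) or (c). If the specification is regular, then $\Phi(\mathbb 1_W)$ is unbiased for $\Phi(\pi^*)$ under any dependence among the assignments. Whenever the sample Gram matrix is invertible, $\Phi(\mathbb 1_W)$ solves the sample mean-zero equations and reproduces that matrix exactly. Consequently, a single assignment with invertible Gram matrix that does not pass proves that the specification is knife-edge.*

By Theorem 2.1(i), regularity is also easy to test. Draw one design from a continuous density and solve the linear system in Definition 2.1. The answer is correct with probability one. Finding the exceptional designs of a knife-edge specification is much harder.

**Proposition 3.2.** *Consider regressions $Y_i=\tau W_i+\delta W_ix_i+\gamma'v_i+\epsilon_i$ with binary $W_i$, $x_i\in\{-1,1\}$, and rational control vectors $v_i$. It is NP-hard to decide whether $\tau$ is a causal contrast under some design. This remains so if the design must have positive entries.*

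Chen (2024, Section 3.3) forms a confidence set from the causal designs whose Gram matrices lie in a given region, and conjectures that checking whether it is empty is computationally difficult. Taking a region that contains all the Gram matrices, Proposition 3.2 confirms this in the worst case.

## 4. Applications and examples

### 4.1. Interacted regressions

For subspaces $D,X\subset\mathbb R^n$, let $DX$ be the span of the products $dv$ with $d\in D$ and $v\in X$.

**Corollary 4.1.** *Let $T=1$, $\mathcal W=\{0,\dots,J\}$, and $1\in D\subset X$. Regress $Y_i$ on the controls $X$ and on $\mathbb 1(W_i=j)d_i$ for $d\in D$ and $j\ge1$. Let $\tau_j$ be the fitted effect of arm $j$, averaged over units. The specification is regular if and only if $DX\subset X$. In particular, the fully interacted regression, $D=X$, is regular if and only if $X$ is spanned by the indicators of a partition.*

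Chen (2024, Proposition 4.2) analyzes the binary, fully interacted case when the propensity score, or its product with the demeaned covariates, is affine. Corollary 4.1 makes no such restriction, and allows partial interactions and any number of arms. The next result measures how thin the passing set is.

**Proposition 4.2.** *Let $T=k=J=1$ and $V=\{v+wd:v\in X,\ d\in D\}$, for arbitrary subspaces $X$ and $D$. Let $\mathcal D\subset(0,1)^n$ be the set of designs under which $\tau$ is a causal contrast and every unit has nonzero potential weights. Then $\mathcal D$ is empty or a smooth manifold of dimension $\dim X$. The map $G$ embeds it in the affine span of all Gram matrices, which has dimension $\dim(DX+DD)$.*

Consider the regression of Lin (2013) with $p$ covariates whose monomials of degree at most two are linearly independent. Constant designs belong to $\mathcal D$, so $\mathcal D$ has dimension $p+1$. This regression is therefore causal under a family of designs of the same dimension as the family for the additive regression. The difference is that its Gram matrix must satisfy $p(p+1)/2$ overidentifying restrictions.

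### 4.2. A panel with a nonlinear implicit design

The hypotheses of Theorem 2.1(ii) cannot simply be dropped. Let $T=2$, and let $W_i\in\{0,1,2\}$ be an adoption date, with $0$ meaning never treated. For a nonconstant covariate $x$, consider

$$
Y_{it}=\tau\mathbb 1(W_i=t)+\delta\mathbb 1(W_i=1,t=2)+\gamma_t+\kappa x_i\mathbb 1(t=1)+\epsilon_{it}, \tag{4.1}
$$

where only $\tau$ is of interest.

**Proposition 4.3.** *Specification (4.1) is regular. At every design with positive entries its implicit design is unique, but it is not an affine function of the true design.*

The implicit design has a linear adoption hazard in period one and a constant hazard in period two. The example misses (a) by one arm, (b) by one coefficient, and (c) only because $T=2$.

## 5. Discussion and conclusion

One might hope that richer regressors allow a regression to encode nonlinear models of assignment without restricting the data. For a binary treatment they do not. Either the implicit design is linear, or a causal reading imposes equality restrictions on the Gram matrix.

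These results have three limits. First, knife-edge is a statement about exact validity. It does not imply large bias, and a randomized experiment may place the true design in the exceptional set. Chen (2026) studies approximate validity. Second, $\Lambda$ is fixed, which excludes contrasts centered at design-dependent means. Third, for multivalued treatments outside (b) and (c), we prove only Theorem 2.1(i). By Proposition 4.3, a classification there must allow products of linear hazards.

## References

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using social security data on military applicants. *Econometrica*, 66(2), 249–288.

Blandhol, C., Bonney, J., Mogstad, M. and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER working paper.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica*, 91(6), 2155–2185.

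Chen, J. (2024). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119, version of July 30, 2024.

Chen, J. (2026). Revision of Chen (2024), dated July 8, 2026.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Goldsmith-Pinkham, P., Hull, P. and Kolesár, M. (2024). Contamination bias in linear regressions. *American Economic Review*, 114(12).

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 7(1), 295–318.

Mirandola, D. and Zémor, G. (2015). Critical pairs for the product Singleton bound. *IEEE Transactions on Information Theory*, 61(9).

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC*, 216–226.

Zhao, A., Ding, P. and Li, F. (2025). Two-stage least squares with treatment-covariate interactions for treatment effect heterogeneity. arXiv:2502.00251.

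## Appendix A. Proofs

We repeatedly use the fact that a rational function vanishing on a set of positive measure vanishes identically.

### A.1. Two lemmas

The first lemma is the familiar principle of controlling for expected treatment (Angrist, 1998; Borusyak and Hull, 2023). The second describes the stabilizer algebra of a subspace, a standard tool in coding theory (see Mirandola and Zémor, 2015).

**Lemma A.1.** *Suppose each $\lambda_l$ vanishes on $V_0$. If a signed design satisfies $E_{\hat\pi}V\subset V_0$ and $G(\hat\pi)=G(\pi^*)$, it is an implicit design at $\pi^*$.*

*Proof.* Let $v=E_{\hat\pi}\rho_l^{\pi^*}\in V_0$. Then $\sum_i|v_i|^2=\langle\rho_l^{\pi^*},v\rangle_{\hat\pi}=\langle\rho_l^{\pi^*},v\rangle_{\pi^*}=\lambda_l(v)=0$. □

**Lemma A.2.** *For any subspace $L\subset\mathbb R^I$, there is a partition of $I$ such that $aL\subset L$ if and only if $a$ is constant on each block.*

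*Proof.* The vectors $a$ with $aL\subset L$ form an algebra containing the constants. Put $i$ and $j$ in the same block if $a_i=a_j$ for all such $a$. The indicator of the block of $i$ is a product of factors $(a-a_j)/(a_i-a_j)$, one for each $j$ outside the block, with $a$ chosen to separate $i$ from $j$. So it belongs to the algebra. □

### A.2. Proof of Theorem 2.1(i)

The conditions on $\hat\pi$ in Definition 2.1 form a linear system. After multiplication by $\det G(\pi^*)$, its coefficients are polynomials in $\pi^*$. Outside the zero set of some nonzero polynomial, $G(\pi^*)$ is invertible and both the coefficient matrix and the augmented matrix attain their maximal ranks. The system is then solvable at all such designs or at none. □

In part (ii), the existence of $\Phi$ clearly implies regularity. In Sections A.3 and A.4 we assume regularity and construct $\Phi$.

### A.3. Proof of Theorem 2.1 for binary treatments

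Replace $V$ by $V^k$ and the contrasts by $\lambda(f_1,\dots,f_k)=\sum_l\lambda_l(f_l)$. This stacks the potential weights and preserves both conditions of Definition 2.1. So we may take $k=1$.

Recode $w\in\{-1,1\}$ and index designs by $\varepsilon=2\pi-1$. Let $Q=(-1,1)^n$. Write every function as $f=\sigma_f+ws_f$, where $\sigma_f$ and $s_f$ do not depend on $w$. For two such arrays, $a\cdot b$ denotes the vector $(a_i\cdot b_i)_i$. Then

$$
\langle f,g\rangle_\varepsilon=\sum_i\big[\sigma_f\cdot\sigma_g+s_f\cdot s_g+\varepsilon\,(\sigma_f\cdot s_g+s_f\cdot\sigma_g)\big]_i. \tag{A.1}
$$

Write $\rho^\varepsilon=\sigma(\varepsilon)+ws(\varepsilon)$. This is rational in $\varepsilon$ and smooth on $Q$. An implicit design is a vector $\hat\varepsilon$ with $\sigma=-\hat\varepsilon s$. If it is Gram-consistent, then (2.1) and (A.1) give

$$
\lambda(f)=\langle\rho^\varepsilon,f\rangle_{\hat\varepsilon}=\sum_i(1-\hat\varepsilon_i^2)\,s_i\cdot s_{f,i}\qquad\text{for all }f\in V. \tag{A.2}
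$$

**Step 1: Reflection symmetry.** Let $R(\sigma_f+ws_f)=-\sigma_f+ws_f$. On the space of all functions, $R$ is a self-adjoint isometry for $\langle\cdot,\cdot\rangle_0$. It need not preserve $V$. We claim that

$$
R\rho^\varepsilon=\rho^{-\varepsilon}\qquad\text{for all }\varepsilon\in Q. \tag{A.3}
$$

Taking $f=\rho^\varepsilon$ in (A.2) gives $\lambda(\rho^\varepsilon)=\sum_i(|s_i|^2-|\sigma_i|^2)$. By (2.1) at $\varepsilon=0$, this reads

$$
\langle\rho^\varepsilon,R\rho^\varepsilon\rangle_0=\langle\rho^0,\rho^\varepsilon\rangle_0. \tag{A.4}
$$

It holds almost everywhere, and hence on all of $Q$.

Fix $\varepsilon$. Define the self-adjoint operator $H$ on $V$ by $\langle f,Hg\rangle_0=\langle f,g\rangle_\varepsilon-\langle f,g\rangle_0$, and put $u_j=H^j\rho^0$. For small $t$,

$$
\rho^{t\varepsilon}=(\mathrm{Id}+tH)^{-1}\rho^0=\sum_{j\ge0}(-t)^ju_j .
$$

Self-adjointness gives $\langle u_a,u_b\rangle_0=\|u_j\|_0^2$ whenever $a+b=2j$. Comparing coefficients of $t^{2j}$ in (A.4) therefore yields

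$$
\sum_{a+b=2j}\langle u_a,Ru_b\rangle_0=\|u_j\|_0^2 .
$$

Suppose that $Ru_a=(-1)^au_a$ for all $a<j$, which is vacuous for $j=0$. The terms with $a\ne b$ then sum to

$$
2\sum_{a<j}(-1)^a\|u_j\|_0^2=\big(1-(-1)^j\big)\|u_j\|_0^2 .
$$

Hence $\langle u_j,Ru_j\rangle_0=(-1)^j\|u_j\|_0^2$. Equality in the Cauchy–Schwarz inequality forces $Ru_j=(-1)^ju_j$. By induction this holds for all $j$. So $R\rho^{t\varepsilon}=\rho^{-t\varepsilon}$ for small $t$, and rationality in $t$ gives (A.3).

**Step 2: A differential equation.** Let $U\subset V$ be the span of $\{\rho^\varepsilon:\varepsilon\in Q\}$. Its elements vanish off $I$, and it contains all derivatives of $\rho^\varepsilon$. By (A.3), if $f\in U$, then both $\sigma_f$ and $ws_f$ lie in $U$. Define

$$
L=\operatorname{span}\{\sigma_f\cdot s_g:f,g\in U\}\subset\mathbb R^I .
$$

Since $\langle\sigma_f,ws_g\rangle_\varepsilon=\sum_i\varepsilon_i(\sigma_f\cdot s_g)_i$, two signed designs with the same Gram matrix differ on $I$ by an element of $L^\perp$.

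For $i\in I$, the function $s_i(\varepsilon)$ is not identically zero. Otherwise $\sigma_i=-\hat\varepsilon_is_i$ would vanish almost everywhere too, and $i$ would be inactive. So

$$
O=\{\varepsilon\in Q:s_i(\varepsilon)\ne0\text{ for all }i\in I\}
$$

is open and of full measure. On $O$, define $q_i=|s_i|^2$ and $e_i=-\sigma_i\cdot s_i/q_i$ for $i\in I$. Any implicit design agrees with $e$ on $I$. Therefore

$$
\sigma=-es,\qquad \varepsilon_I-e\in L^\perp \tag{A.5}
$$

almost everywhere, and by continuity throughout $O$.

For positive weights $q$, let $\Pi_q$ be the projection of $\mathbb R^I$ onto $q^{-1}L$ along $L^\perp$. This is the $q$-weighted least-squares projection onto $q^{-1}L$. Use a dot for the derivative in a direction $\delta$. From $\sigma=-es$ we obtain

$$
qe=-\sigma\cdot s\in L,\qquad q\dot e=\sigma\cdot\dot s-\dot\sigma\cdot s\in L .
$$

By (A.5), both $\varepsilon_I-e$ and $\delta_I-\dot e$ lie in $L^\perp$. Hence

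$$
e(\varepsilon)=\Pi_{q(\varepsilon)}\varepsilon_I,\qquad \dot e(\varepsilon)=\Pi_{q(\varepsilon)}\delta_I. \tag{A.6}
$$

**Step 3: The projection is constant.** Apply Lemma A.2 to $L$ and call the blocks *strata*. Both $L$ and $L^\perp$ split across strata, so every $\Pi_q$ is block diagonal. Moreover,

$$
\Pi_q\text{ and }\Pi_{\tilde q}\text{ have the same block }c\iff q_c\text{ and }\tilde q_c\text{ are proportional.} \tag{A.7}
$$

Indeed, the blocks agree exactly when $(\tilde q_c/q_c)L_c=L_c$, and Lemma A.2 applies.

By (A.6), the rational function $e_c$ depends only on $\varepsilon_c$ and satisfies Euler's equation. It is therefore homogeneous of degree one. Its Jacobian, which is block $c$ of $\Pi_{q(\varepsilon)}$, is homogeneous of degree zero.

Fix $\varepsilon\in O$ and put $\varepsilon(t)=(t\varepsilon_c,\varepsilon_{-c})$. This point lies in $O$ for all but finitely many $t\in(0,1]$. For those $t$, (A.7) shows that $q_c(\varepsilon(t))$ is proportional to $q_c(\varepsilon)$. Letting $t\to0$ gives

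$$
q_c(\varepsilon(0))=\gamma\, q_c(\varepsilon)\quad\text{for some }\gamma\ge0 .
$$

Suppose that $\gamma=0$, so that $s_c(\varepsilon(0))=0$. We also have $\sigma_c(\varepsilon(t))=-t\,e_c(\varepsilon)s_c(\varepsilon(t))\to0$. Thus $\rho^{\varepsilon(0)}$ vanishes on $c$. Since $\varepsilon$ and $\varepsilon(0)$ differ only on $c$, the function $\rho^{\varepsilon(0)}$ also satisfies (2.1) at $\varepsilon$. It therefore equals $\rho^\varepsilon$, which contradicts $\varepsilon\in O$.

So $\gamma>0$, and block $c$ of $\Pi_{q(\varepsilon)}$ can be computed from the weights $q_c(0,\varepsilon_{-c})$. This block is thus a function of $\varepsilon_{-c}$ alone. It is also a function of $\varepsilon_c$ alone. Hence it is constant on any open box in $O$, and by rationality on all of $O$. We conclude that $e(\varepsilon)=\Pi\varepsilon_I$ for one fixed weighted least-squares projection $\Pi$.

**Step 4: Inactive units.** Consider the $\varepsilon\in\mathbb R^n$ for which some $r\in\mathbb R^{[n]\setminus I}$ satisfies $G(\Pi\varepsilon_I,r)=G(\varepsilon)$. Because $G(\varepsilon)-G(0)$ is linear, they form a subspace. It contains almost all of $Q$, so it is $\mathbb R^n$. Choose $r$ on a basis, extend linearly, and set $\Phi(\varepsilon)=(\Pi\varepsilon_I,r(\varepsilon))$.

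This map preserves Gram matrices and fixes $\varepsilon=0$. The identity $\sigma(\varepsilon)=-\Phi(\varepsilon)s(\varepsilon)$ holds on $O$. By continuity it holds at every design with invertible Gram matrix. This proves (ii).

Finally, $\rho^\varepsilon=(w-\Phi(\varepsilon))s$ and $E_\varepsilon\rho^\varepsilon=(\varepsilon-\Phi(\varepsilon))s$. A unit has nonzero potential weights exactly when $s_i\ne0$, so (iii) follows. □

### A.4. Proof of Theorem 2.1(ii) in cases (b) and (c)

**Case (b).** Let $\mathcal P$ be the affine space of signed designs with $E_\pi V\subset V_0$. By (2.1), the weights $\rho_l^{\pi^*}$ span the orthogonal complement of $V_0$ in $V$. So every implicit design belongs to $\mathcal P$.

The signed designs $\pi$ with $G(\pi)\in G(\mathcal P)$ form an affine space. It contains almost every design, hence all signed designs. Compose $G$ with an affine right inverse of $G:\mathcal P\to G(\mathcal P)$ to obtain $\Phi$, and apply Lemma A.1.

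**Case (c).** Let $\delta$ range over arrays with $\sum_w\delta_i(w)=0$ for all $i$. Put $B\delta=E_\delta\rho^{\pi^0}\in\mathbb R^{n\times k}$. By Lemma A.1, $\pi^0$ is an implicit design at itself, so uniqueness means that $B$ is injective.

For $\pi$ near $\pi^0$, the signed design $\hat\pi(\pi)$ minimizing $\|E_{\hat\pi}\rho^\pi\|^2$ is therefore unique and smooth in $\pi$, with $\hat\pi(\pi^0)=\pi^0$. It is a Gram-consistent implicit design for almost every such $\pi$, and so for all of them by continuity. Let $\Psi$ be its derivative at $\pi^0$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $V_0$.

Differentiating $G(\hat\pi(\pi))=G(\pi)$ shows that $\langle\cdot,\cdot\rangle_{\delta-\Psi\delta}$ vanishes on $V$. Pairing $f\in V$ with controls gives

$$
PE_{\delta-\Psi\delta}f=0\qquad\text{for all }f\in V. \tag{A.8}
$$

Differentiating $E_{\hat\pi(\pi)}\rho^\pi=0$ gives $B\Psi\delta=-E_{\pi^0}\dot\rho$, whose columns lie in $V_0$. Together with (A.8) for $f=\rho_l^{\pi^0}$, this yields

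$$
B\Psi=PB. \tag{A.9}
$$

Since $B$ acts unit by unit, its range consists of all matrices whose $i$th row lies in a certain subspace $F_i\subset\mathbb R^k$. By (A.9), this range is invariant under $P$. Applying $P$ to a matrix with one nonzero row shows that $F_i=F_j$ whenever $P_{ij}\ne0$. Hence $F_i=F_C$ is constant on each connected component $C$ of the graph with edges $\{P_{ij}\neq0\}$. The matrix $P$ is block diagonal across these components.

Fix $f\in V$. By injectivity of $B$, there are unique $a_i\in F_i$ with $(E_\delta f)_i=a_i\cdot(B\delta)_i$ for all $\delta$. For $\xi\in F_C$ and $u\in\mathbb R^n$ supported on $C$, choose $\delta$ with $B\delta=u\xi'$. Then (A.8) and (A.9) give, on the block $C$,

$$
PM(\mathrm{Id}-P)u=0,\qquad M=\operatorname{diag}(a_i\cdot\xi)_{i\in C}.
$$

So $PM=PMP$ is symmetric, and $PM=MP$. This says that $M_{ii}=M_{jj}$ whenever $P_{ij}\ne0$. As $\xi$ was arbitrary,

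$$
a_i\text{ is constant on each component }C. \tag{A.10}
$$

Now (A.9) and (A.10) give $E_{\Psi\delta}f=PE_\delta f\in V_0$. The map $\Phi(\pi)=\pi^0+\Psi(\pi-\pi^0)$ therefore satisfies $E_{\Phi(\pi)}V\subset V_0$. It also preserves Gram matrices, so Lemma A.1 completes the proof. □

### A.5. Proof of Theorem 2.2

We keep the coding $w\in\{-1,1\}$ and put $X=\bigoplus_cX_c$.

**Sufficiency.** Each $\rho_l^\varepsilon$ vanishes off $I$. On $I$ it equals $v+w\alpha h$, with $v\in X$ and $\alpha$ constant on strata. Testing (2.1) against $X$ gives $v=-\alpha P(h\varepsilon)$. So (2.2) is an implicit design. By (A.1) and (ii), the Gram matrix depends on $\varepsilon_I$ only through $P(h\varepsilon)$, which (2.2) preserves.

**Necessity.** By (A.2), each $\lambda_l$ vanishes on all controls. A generic linear combination of the $\lambda_l$ gives a regular specification with the same active units. So we may take $k=1$ and use Section A.3 with scalar $s_i$ and $\sigma_i$.

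Fix $\varepsilon^\circ\in O$. Put $h=s(\varepsilon^\circ)$ on $I$ and $X_c=h^{-1}L_c$. Then $\Pi\varepsilon=h^{-1}P(h\varepsilon)$. By Step 3 and (A.7), $s(\varepsilon)^2/h^2$ is constant on strata for $\varepsilon\in O$. Near $\varepsilon^\circ$ the ratio $s(\varepsilon)/h$ is positive, so it too is constant on strata. By rationality, throughout $Q$,

$$
s(\varepsilon)=\alpha(\varepsilon)h,\qquad \sigma(\varepsilon)=-\alpha(\varepsilon)P(h\varepsilon), \tag{A.11}
$$

where $\alpha(\varepsilon)$ is constant on strata and has no zero entry when $\varepsilon\in O$.

To prove (i), take $\varepsilon\in O$ so small that $|e_i|<1$ for all $i\in I$. Obtain $\tilde\varepsilon$ by reversing the sign of $\varepsilon_c$. The vector $e^2$ is the same at both designs. Subtracting their equations (A.2), with $f=\rho^\varepsilon-\rho^{\tilde\varepsilon}$, gives

$$
\sum_{i\in I}(1-e_i^2)\big(s_i(\varepsilon)-s_i(\tilde\varepsilon)\big)^2=0 .
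$$

So $s(\tilde\varepsilon)=s(\varepsilon)$. By (A.11), $\rho^{\tilde\varepsilon}-\rho^\varepsilon=2\alpha_c(\varepsilon)P(h\varepsilon_c)$. These vectors belong to $V$ and span $X_c$, which proves (i).

To prove (ii), let $\varepsilon\in Q$ and let $\nu\in L^\perp$ be small. The forms at $\varepsilon$ and $\varepsilon+\nu$ agree on $U$. Both sets of potential weights lie in $U$, so $\rho^{\varepsilon+\nu}=\rho^\varepsilon$. Subtracting their equations (2.1) shows that, on $I$,

$$
\sigma(\varepsilon)s_f+s(\varepsilon)\sigma_f\in L\qquad\text{for all }f\in V .
$$

Replacing $\varepsilon$ by $-\varepsilon$ and using (A.3), each of the two terms lies in $L$. The second term, at $\varepsilon^\circ$, gives $\sigma_f|_I\in X$. Restricting the first to $c$ and using (A.11) gives $s_fX_c\subset L_c$, that is, $(s_f/h)L_c\subset L_c$. By Lemma A.2, $s_f/h$ is constant on strata. □

### A.6. Proofs for Section 3

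*Proof of Corollary 3.1.* Apply Theorem 2.1(ii) to the design $\mathbb 1_W$. Unbiasedness holds because $\Phi$ is affine and $\mathbb E[\mathbb 1_W]=\pi^*$. □

The next proof and that of Proposition 4.2 use the following observation. Let $w\in\{0,1\}$ and $V=\{v+wd:v\in X,d\in D\}$, with $\lambda$ vanishing on $X$. Then $\tau$ is a causal contrast under $\pi$ exactly when $\rho^\pi=s(w-\pi)$ for some $s$. By (2.1), this is equivalent to the existence of $s\in D$ with

$$
\pi s\in X,\qquad \sum_i\pi_i(1-\pi_i)s_id_i=\lambda(wd)\quad\text{for all }d\in D. \tag{A.12}
$$

*Proof of Proposition 3.2.* The following problem is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Given three-element subsets of $[N]$, decide whether some $\xi\in\{0,1\}^N$ has $\xi_a+\xi_b+\xi_c=1$ for every given $\{a,b,c\}$.

Take units $0,1,\dots,N$ with $x_i=1$, and one unit $*$ with $x_*=-1$. Let the controls be a rational basis, computable in polynomial time, of

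$$
X=\{v:\ v_a+v_b+v_c=v_0\text{ for each given triple},\ \ v_*=v_0/8\}.
$$

Here $D=\operatorname{span}(1,x)$. So $s$ takes one value $s_+$ on units $0,\dots,N$ and a value $s_*$ on the remaining unit. Put $S=\sum_{i=0}^N\pi_i(1-\pi_i)$. The second condition in (A.12) reads $s_+S=s_*\pi_*(1-\pi_*)=\frac12$. Eliminating $s$, (A.12) becomes

$$
\pi_a+\pi_b+\pi_c=\pi_0\ \text{ for each triple},\qquad 0<\pi_*<1,\qquad S=\frac{\pi_0(1-\pi_*)}8>0. \tag{A.13}
$$

Suppose (A.13) holds. Then $\pi_0(1-\pi_0)\le S<\pi_0/8$, so $\pi_0>7/8$. Rounding $\pi_0,\dots,\pi_N$ to the nearest integers changes them by at most $2S<1/4$ in total. The rounded values therefore satisfy each triple equation exactly, with right side $1$.

Conversely, given a solution $\xi$, take a small $t>0$ and set

$$
\pi_0=1-t,\qquad \pi_j=(1-t)\big((1-t)\xi_j+t/3\big),\qquad \pi_*=1-8S/\pi_0 .
$$

Since $S\to0$ as $t\to0$, all entries lie in $(0,1)$. So the Gram matrix is invertible, and (A.13) holds. □

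### A.7. Proofs for Section 4

*Proof of Corollary 4.1.* Here $V_0=X$. Under the uniform design, $E_{\pi^0}V\subset X$, and (2.1) gives

$$
\rho_j^{\pi^0}=\tfrac{J+1}{n}\big(\mathbb 1(w=j)-\mathbb 1(w=0)\big).
$$

So (c) holds, and $B$ acts in the same way on every unit.

Suppose the specification is regular. For $f=\mathbb 1(w=1)d$, the vector $a_i$ of Section A.4 is $d_i$ times a fixed nonzero vector. By (A.10), $d$ is constant on each component. Since $X$ splits across components, $dX\subset X$.

Conversely, suppose $DX\subset X$, and put $\hat\pi(j)=P\pi^*(j)$ for each $j$. This is a signed design because $1\in X$, and $E_{\hat\pi}V\subset X$. For $f,g\in V$, the vector $f(j)g(j)-f(0)g(0)$ lies in $X$, so $G(\hat\pi)=G(\pi^*)$. Lemma A.1 gives regularity.

When $D=X$, the condition $XX\subset X$ and the fact that $1\in X$ give $X=\{a:aX\subset X\}$. The last claim then follows from Lemma A.2. □

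*Proof of Proposition 4.2.* If $\lambda$ does not vanish on $X$, then $\mathcal D$ is empty by (2.1). Otherwise, put $v=\pi s$ in (A.12). Designs in $\mathcal D$ correspond one-to-one to pairs $(v,s)\in X\times D$ such that $s$ has no zero entry, $v/s\in(0,1)^n$, and

$$
\sum_i\big(v_i-v_i^2/s_i\big)d_i=\lambda(wd)\quad\text{for all }d\in D .
$$

The derivative of the left side in $s$ is the form $(\dot s,d)\mapsto\sum_i\pi_i^2\dot s_id_i$, which is positive definite on $D$. By the implicit function theorem, these pairs form a manifold of dimension $\dim X$.

The composite $(v,s)\mapsto\pi\mapsto G(\pi)$ has a smooth left inverse, since $G(\pi)$ determines $\rho^\pi=ws-v$ smoothly. So the pairs embed both as designs and as Gram matrices. Finally, $G(\pi)$ determines, and is determined by, the inner products of $\pi$ with $DX+DD$. □

*Proof of Proposition 4.3.* Let $\bar a$ and $\bar b$ be the means of $\pi_i^*(1)$ and $\pi_i^*(2)$. Let $\hat a$ be the projection of $\pi^*(1)$ onto $\operatorname{span}(1,x)$, and put $\theta=\bar b/(1-\bar a)$. Define

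$$
r_{i1}(w)=\mathbb 1(w=1)-\hat a_i,\qquad r_{i2}(w)=\mathbb 1(w=2)-\theta\,\mathbb 1(w\ne1).
$$

This function belongs to $V$ and has $\lambda(r)=1$. It is orthogonal to the period-one controls by the choice of $\hat a$, and to the period-two constant by the choice of $\theta$. It is orthogonal to $\mathbb 1(w=1,t=2)$ because $r_{i2}(1)=0$. Hence $\rho^{\pi^*}$ is a positive multiple of $r$, and the unique implicit design is

$$
\hat\pi_i(1)=\hat a_i,\qquad \hat\pi_i(2)=\bar b\,\frac{1-\hat a_i}{1-\bar a}.
$$

The Gram matrix depends on the design only through $\bar a$, $\bar b$ and $\sum_ix_i\pi_i(1)$, and $\hat\pi$ preserves all three. So the specification is regular. For a unit with $x_i\ne\bar x$, the derivative of $\hat\pi_i(2)$ with respect to $\bar b$ varies with $\pi^*(1)$. Thus $\hat\pi$ is not affine. □
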